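# Learnability of Determinate Logic Programs Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinate clauses of constant depth are learnable over every background theory of bounded arity. Without the depth bound, learnability depends on the theory. This paper shows that the theories over which determinate clauses are polynomially predictable cannot be recognized by an algorithm, or even enumerated. From an instance of Post's correspondence problem we construct a finite set of ground facts of arity at most three. If the instance has no solution, determinate clauses of any size and depth over these facts are predictable by Gaussian elimination. If it has a solution, they are as hard to predict as arbitrary boolean circuits. Undecidability follows from the assumption that circuits are not predictable, and this assumption is necessary. With no assumption, it is undecidable whether the VC dimension of determinate clauses is polynomial, and whether a finite algebra has at most $2^{n^{O(1)}}$ term operations of arity $n$. We also give a decidable dichotomy for theories of partial boolean functions that include subtraction.

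## 1 Introduction

An inductive logic programming system receives examples and a *background theory*, and looks for a logic program that explains the examples. A standard way to control this search is to require clauses to be *determinate*, so that each new variable has at most one binding [Muggleton and Feng, 1992]. Džeroski, Muggleton and Russell [1992] proved that a determinate clause of constant depth is pac-learnable. Cohen [1993] proved that the depth bound cannot simply be dropped: over a theory of eleven facts, determinate clauses emulate boolean circuits. He closed by asking for further restrictions that increase expressive power and preserve learnability.

Since this hardness result needs a particular theory, one natural place to look for restrictions is the theory itself. *Over which finite background theories are determinate clauses of unbounded depth predictable?*

For clauses with no determinacy requirement, the corresponding question has been answered. They are predictable if the theory has an *edge polymorphism*, a certain kind of finite operation table that preserves its relations [Idziak *et al.*, 2010]. Otherwise they are cryptographically hard [Chen and Valeriote, 2019]. One might expect determinate clauses, which run without backtracking, to have a classification at least as simple.

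We show that they have no effective classification. Unless all circuits are predictable, the set of predictable theories is not recursively enumerable. Thus every mechanically checkable sufficient condition for predictability, and every effective list of such conditions, misses some predictable theory.

The construction allows a clause to multiply two bits, but stores the product in a locked register. To unlock it, the clause must run through a candidate solution of a correspondence problem, which the theory is too small to verify. If the candidate is wrong, then on the examples that pass, the product equals a *linear* function of bits already computed, so nothing has been gained. If the candidate is right, the clause can turn conjunctions of $k-1$ literals into conjunctions of $k$ literals, for some constant $k$. This small gain is enough to emulate every circuit.

Section 3 gives one criterion for predictability and one for hardness. Section 4 proves the main theorem. Section 5 considers theories with small arity or few constants. We then summarize the results, discuss related work, and conclude.

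## 2 Preliminaries

### 2.1 Learning models

A *background theory* $K$ is a finite set of ground, function-free facts. Let $D$ be its set of constants. An example of size $n$ is an atom $\mathit{target}(c_1,\ldots,c_n)$ with arguments in $D$, which we identify with a point of $D^n$. A clause represents the set of examples that follow from it together with $K$.

A language is *polynomially predictable* if some algorithm, for every target concept and every distribution, uses labeled random examples to find a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. The time to find and to evaluate the hypothesis must be polynomial in $n$, the size of the target, $1/\epsilon$ and $1/\delta$. The hypothesis may have any form. Unless we say otherwise, $K$ is fixed.

### 2.2 Reducibilities among prediction problems

We write $\mathcal L_1\trianglelefteq\mathcal L_2$ if there are a polynomial-time map on examples and a map on concepts, increasing size at most polynomially, that together preserve membership. In this case predictability of $\mathcal L_2$ implies predictability of $\mathcal L_1$ [Pitt and Warmuth, 1990].

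Let $\mathcal L_{\rm CIRC}$ be the language of boolean circuits. We will use the following hypothesis.

> **(H)** $\mathcal L_{\rm CIRC}$ is not polynomially predictable.

It holds if one-way functions exist [Goldreich *et al.*, 1986; Håstad *et al.*, 1999].

### 2.3 Determinate clauses

Consider a nonrecursive, function-free clause $A\leftarrow B_1\wedge\cdots\wedge B_l$. A variable of $B_i$ is *new* if it occurs neither in $A$ nor in an earlier literal. Following Cohen [1993], the clause is *determinate* if, whenever $A$ is unified with an example and $B_1,\ldots,B_{i-1}$ are satisfied, at most one binding of the new variables satisfies $B_i$. Head variables have depth zero. A new variable has depth one more than the deepest old variable in its literal.

Let $\mathcal L_{\rm DET}[K]$ be the language of single determinate clauses over $K$, with no bound on depth. Clauses may contain constants, although the hard clauses we construct do not.

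For a given clause, let $S_i\subseteq D^n$ be the set of examples that unify with the head and satisfy the first $i$ literals. By determinacy, each variable of this prefix defines a function $S_i\to D$.

### 2.4 Notational conventions

Fix a field. A *polynomial* on $D^n$ is a polynomial in the indicators $[x_j=c]$, where $j\le n$ and $c\in D$. A function has *degree at most $d$ on $S$* if it agrees on $S$ with such a polynomial of degree at most $d$. It is *affine on $S$* if we can take $d=1$. Every function of a single argument $x_j$ is affine.

We will also use straight-line *programs* over a finite set of partial operations. A program *succeeds* on an input if every operation that it applies is defined. If the graph of each operation is a background predicate, a program translates into a determinate clause body with one literal per instruction.

In the cube $\{0,1\}^k$, write $\mathbf 1$ for the all-ones point. A point is *even* or *odd* according to the parity of its distance from $\mathbf 1$. An *edge* is a pair of adjacent points. We identify subsets of the cube with their indicator functions, so an edge is a conjunction of $k-1$ literals.

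## 3 Criteria for predictability and hardness

### 3.1 Equations of bounded degree are predictable

The first criterion is the familiar closure algorithm for linear spaces; see Helmbold, Sloan and Warmuth [1992].

**Lemma 1** *Fix $d$, and let the field be $\mathbb Q$ or $\mathbb F_p$. The subsets of $D^n$ defined by systems of polynomial equations of degree at most $d$ have VC dimension at most $\Lambda=(n|D|+1)^d$. They are predictable in time polynomial in $n$, $|D|$, $1/\epsilon$ and $\log(1/\delta)$, using only positive examples.*

**Proof:** Let $\phi(x)$ be the vector of values at $x$ of the monomials of degree at most $d$. It has at most $\Lambda$ entries. The hypothesis accepts $x$ when $\phi(x)$ lies in the span of the vectors of the positive examples.

Each equation of the target is linear in $\phi(x)$. Hence the hypothesis is contained in the target, and is consistent with the sample. It is determined by at most $\Lambda$ examples, so there are at most $(|D|^n+1)^\Lambda$ possible hypotheses. By the bound for consistent learners with a finite hypothesis class [Blumer *et al.*, 1987], a sample of size
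$$\epsilon^{-1}\bigl(\Lambda\ln(|D|^n+1)+\ln(1/\delta)\bigr)$$
suffices. Gaussian elimination takes polynomial time over either field.

In a shattered set, each point is separated from all the others by an equation. The vectors $\phi(x)$ of such a set are therefore linearly independent. ■

### 3.2 One extra literal is enough to emulate circuits

Suppose that the values on which our operations act include the bits $0$ and $1$.

**Definition 1 (Amplifier)** *An* amplifier of order $k\ge2$ *is a program with one input for each edge $e$ of $\{0,1\}^k$, and one for the constant $1$, with the following property. For every $y\in\{0,1\}^k$, on the inputs $e(y)$ it succeeds and returns the bit $y_1y_2\cdots y_k$.*

An amplifier need not give an AND gate, since it may fail unless its inputs are correlated in this way. Nevertheless it is as useful as one.

**Lemma 2** *Suppose that there is an amplifier of order $k$, and an operation that returns $a-b$ on bits $a\ge b$. Then every circuit with $s$ wires and depth $t$ is emulated by a program of size $O(s^{k-1})$ and depth $O(t+1)$. The program's inputs are the values of all conjunctions of at most $k-1$ input literals of the circuit, and on such inputs it always succeeds.*

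**Proof:** A *literal* here is a wire or its negation. By De Morgan's laws, we may assume that each gate is the AND of two literals and that the output is a literal. We compute the conjunction $[C]$ of *every* set $C$ of at most $k-1$ literals.

Sets of input literals, including the empty set, are given and have the lowest rank. Any other set has rank $(\tau,j)$, where $\tau$ is the greatest depth of its literals and $j$ is the number of its literals of that depth. Ranks are ordered lexicographically.

Let $C$ have rank $(\tau,j)$. Remove from it a literal $h$ or $\neg h$ of depth $\tau$, leaving $C'$, and write $h=f\wedge g$. Form a list $y_1,\ldots,y_k$ from $f$, $g$ and the members of $C'$, padding with copies of $f$ if necessary.

Each edge function of this list is a conjunction of at most $k-1$ literals. At most $j-1$ of them have depth $\tau$, and none is deeper. So it has lower rank than $C$ and has already been computed. The amplifier now returns $h\cdot[C']$. Subtracting this from $[C']$ gives $(\neg h)\cdot[C']$. One of these two values is $[C]$.

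There are $O(s^{k-1})$ sets and at most $(k-1)t+1$ ranks. Each set costs a constant number of instructions. ■

To obtain a prediction-preserving reduction, map a circuit input to the list of its conjunctions of at most $k-1$ literals. Translate the program into a clause body, ending with an instruction that subtracts $0=1-1$ from the output. As the result variable of this last instruction, use the head variable that carries the empty conjunction, whose value is $1$. The clause then covers an encoded input exactly when the circuit accepts it.

## 4 Predictability of determinate clauses is undecidable

An instance $P$ of *Post's correspondence problem* is a finite list of pairs $(g_i,h_i)$ of nonempty words over $\{1,2\}$. A *solution* is a nonempty sequence of indices with $g_{i_1}\cdots g_{i_r}=h_{i_1}\cdots h_{i_r}$. Solvability is recursively enumerable but undecidable [Post, 1946], so the unsolvable instances are not recursively enumerable. The main result of the paper is the following.

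**Theorem 1** *From an instance $P$ one can construct, in polynomial time, a background theory $K_P$ of arity at most three with these properties.*

1. *If $P$ has no solution, every concept in $\mathcal L_{\rm DET}[K_P]$ is defined by rational polynomial equations of degree at most $12$. Hence $\mathcal L_{\rm DET}[K_P]$ is polynomially predictable.*
2. *If $P$ has a solution, then $\mathcal L_{\rm CIRC}\trianglelefteq\mathcal L_{\rm DET}[K_P]$. Circuits of depth $t$ map to clauses of depth $O(t+1)$.*

In the first case a single algorithm serves for all the theories $K_P$. Its running time is polynomial in the size of the theory and does not depend on the size of the target clause. We draw the consequences before giving the proof.

**Corollary 1** *If (H) holds, the set of theories $K$ of arity at most three for which $\mathcal L_{\rm DET}[K]$ is polynomially predictable is not recursively enumerable. If (H) fails, $\mathcal L_{\rm DET}[K]$ is polynomially predictable for every $K$.*

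**Proof:** Under (H), $K_P$ belongs to the set exactly when $P$ is unsolvable. For the second statement, a determinate clause over a fixed theory is evaluated with one table lookup per literal. Thus $\mathcal L_{\rm DET}[K]\trianglelefteq\mathcal L_{\rm CIRC}$. ■

So predictability is undecidable *if and only if* (H) holds.

Undecidability also holds for Cohen's language of clauses of depth $\log n$, provided that log-depth circuits are not predictable. The latter follows from the cryptographic assumptions of Kearns and Valiant [1994]. The constant factor in the depth is absorbed by padding examples with unused arguments.

The next corollary needs no assumption. The *free spectrum* of a finite algebra is the number of its $n$-ary term operations, as a function of $n$.

**Corollary 2** *Neither of the following sets is recursively enumerable:*

1. *the theories $K$ of arity at most three for which $\mathcal L_{\rm DET}[K]$ has VC dimension $n^{O(1)}$ on $D^n$;*
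2. *the finite algebras, with finitely many operations, whose free spectrum is at most $2^{n^{O(1)}}$.*

**Proof:** If $P$ is unsolvable, Lemma 1 bounds the VC dimension. If $P$ is solvable, the reduction shatters the encodings of all $2^N$ inputs of length $N$, and these encodings have size $n=N^{O(1)}$. This proves the first statement.

Every predicate of $K_P$ will be the graph of a partial operation on $D$. Make these operations total by adding an absorbing element $\bot$ for undefined results. A term operation is determined by the set of variables in the term and by the part of its graph that lies in $D^{n+1}$. That part is a concept in $\mathcal L_{\rm DET}[K_P]$.

If $P$ is unsolvable, every such concept is among the $2^{n^{O(1)}}$ hypotheses counted in Lemma 1. If $P$ is solvable, the programs of Lemma 2 give $2^{2^N}$ distinct term operations of arity $N^{O(1)}$. ■

We now prove the theorem.

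### 4.1 The background theory

Encode words over $\{1,2\}$ as integers, by giving the empty word the number $0$ and setting
$$\mathrm{num}(wa)=2\,\mathrm{num}(w)+a .$$
This map is injective, because the parity of a positive number determines the last letter.

Build a directed *control graph* with two distinguished nodes, *start* and *hub*. For each pair $(g_i,h_i)$, add a path from *start* to *hub* and a path from *hub* to *hub*, both with fresh interior nodes. The arcs of each path are labeled $(\mathsf u,a)$ for the successive letters $a$ of $g_i$, and then $(\mathsf v,a)$ for the successive letters $a$ of $h_i$.

For a walk $\pi$ from *start*, let $U(\pi)$ and $V(\pi)$ be the numbers of the words spelled by its $\mathsf u$-arcs and its $\mathsf v$-arcs. Then
$$P\text{ is solvable}\iff U(\pi)=V(\pi)\text{ for some walk }\pi\text{ from }\mathit{start}\text{ to }\mathit{hub}.\tag{1}$$

A *value* is either a bit or a *register* $(q,z,u,v)$. Here $q$ is a node, $z$ is a bit, and the *counters* $u,v$ lie in $\{0,\ldots,5\}$. Figure 1 lists the partial operations. Arithmetic is over the integers. An operation is defined exactly when its arguments have the form shown and its result is a value.

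| Operation | Arguments | Result |
|---|---|---|
| *diff* | bits $a,b$ | $a-b$ |
| *lock* | bits $a,b$ | $(\mathit{start},ab,0,0)$ |
| *step*, one for each arc $q\to q'$ labeled $(\mathsf u,a)$ | $(q,z,u,v)$ | $(q',z,2u+az,v)$ |
| *step*, one for each arc $q\to q'$ labeled $(\mathsf v,a)$ | $(q,z,u,v)$ | $(q',z,u,2v+az)$ |
| *shift*, four for each node $q$ | $(q,z,u,v)$ and a bit $b$ | $(q,z,u\pm b,v)$ or $(q,z,u,v\pm b)$ |
| *unlock* | $(\mathit{hub},z,u,v)$ with $u=v$ | $z$ |

*Figure 1: The operations underlying $K_P$*

A determinate clause is free to use a predicate backwards. We prevent this with *tags*. The constants of $K_P$ are the pairs $\langle a,\tau\rangle$, where $a$ is a value and $\tau\in\{0,1,2\}$. The theory contains two kinds of facts.

- Whenever $f(a_1,\ldots,a_r)=b$ for an operation $f$, it contains $f(\langle a_1,\tau_1\rangle,\ldots,\langle a_r,\tau_r\rangle,\langle b,2\rangle)$ for all $\tau_1,\ldots,\tau_r\in\{0,1\}$.
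- For each value $a$ and each $\tau\in\{1,2\}$, it contains $\mathit{copy}(\langle a,\tau\rangle,\langle a,0\rangle)$.

The last position of a predicate is its *result position*, and the others are *argument positions*. Every predicate has arity at most three.

A program over the operations of Figure 1 becomes a determinate clause body over $K_P$ if we give its inputs tag $0$ and follow each instruction with *copy*. This doubles its size and depth.

### 4.2 Unsolvable instances give predictable theories

**Proof of part 1:** Suppose that $P$ is unsolvable, and fix a determinate clause.

First suppose that a literal has a new variable $Y$ in an argument position. If $Y$ also occupies the result position, the literal matches no fact, because the tags conflict. Otherwise any binding that satisfies the literal gives a second one, by switching $Y$ to the other permitted tag. By determinacy the literal then never succeeds when it is reached. In both cases the concept is empty, and is defined by the equation $1=0$. We may therefore assume that new variables occur only in result positions.

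Number the nodes $1,2,\ldots$, and describe each constant by five integer coordinates $(\tau,q,z,u,v)$. A bit $b$ with tag $\tau$ has coordinates $(\tau,0,b,0,0)$.

We prove two statements by induction on $i$. The first is that $S_i$ is defined by equations of degree at most $12$. The second is that, on $S_i$, every variable introduced so far has one of the following types.

- **Plain.** All five coordinates are affine.
- **Locked.** The coordinates $\tau$ and $q$ are constant, and $z$ has degree at most two. Moreover, for some walk $\pi$ from *start* to $q$, the functions
$$u-U(\pi)z\qquad\text{and}\qquad v-V(\pi)z\tag{2}$$
are affine.

Both properties persist when $S_i$ is replaced by a subset. In both cases all coordinates have degree at most two. Head variables and constants are plain. Unification with the head imposes only affine equations, so the statements hold for $i=0$.

An example in $S_i$ satisfies the next literal exactly when the applicable conditions in the following list hold.

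- Each argument has a permitted tag. This is the equation $\tau(\tau-1)=0$, or $(\tau-1)(\tau-2)=0$ for *copy*.
- Each argument of an operation has the required coordinate $q$. For *unlock*, also $u-v=0$.
- The result is a value. For *diff* with result $r$, this is $r(r-1)=0$. For *step* or *shift* with new counter $r$, it is $\prod_{j=0}^{5}(r-j)=0$. In each case $r$ has degree at most two.
- If the result position is already bound, its five coordinates equal those of the computed result.

On $S_i$ these are equations of degree at most $12$. Adding them to the equations for $S_i$ defines $S_{i+1}$.

If $S_{i+1}$ is empty, the concept is empty and we are done. Otherwise, every argument that is required to be a bit is plain, since a locked variable is never a bit. We check the type of a new result variable.

- The result of *diff* is plain.
- The result of *lock* is locked, with the empty walk.
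- The predicates *copy* and *shift* preserve the type of their first argument, and its walk if it is locked. A shift changes a counter only by an affine function.
- A *step* takes a plain variable to a plain one, since it acts linearly on $z,u,v$. It takes a locked variable to a locked one, with the walk extended by the arc. For a label $(\mathsf u,a)$ this follows from
$$(2u+az)-(2U(\pi)+a)z=2\,(u-U(\pi)z),$$
and the other case is symmetric.
- If *unlock* is applied to a plain variable, its result is plain.

The remaining case is *unlock* applied to a locked variable. Its walk $\pi$ ends at *hub*, and $u=v$ on $S_{i+1}$. Hence, on $S_{i+1}$,
$$\bigl(U(\pi)-V(\pi)\bigr)z=\bigl(v-V(\pi)z\bigr)-\bigl(u-U(\pi)z\bigr).$$
The right side is affine by (2). The coefficient on the left is nonzero by (1). Thus $z$ is affine on $S_{i+1}$, and the result is plain.

This completes the induction. Predictability follows from Lemma 1. ■

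### 4.3 Solvable instances give theories as hard as circuits

The numbers $U(\pi)$ and $V(\pi)$ of a solution may be enormous, while a counter holds at most $5$. The clause will store such a number as the *sum of a counter over many different examples*.

**Proof of part 2:** By Lemma 2 it suffices to construct an amplifier. Let $\pi$ be a walk from *start* to *hub* with $U(\pi)=V(\pi)=M$. Choose $k\ge2$ with $2^{k-1}\ge M$.

We follow the program on all $y\in\{0,1\}^k$ at once, so that $z$, $u$ and $v$ are functions on the cube. Call a function a *pile* if it takes values in $\{0,\ldots,4\}$ and vanishes at odd points. Its *total* is the sum of its values.

We claim that shifts by edges can turn any pile into any other pile with the same total. If the two differ, choose a point $p_0$ where the current pile is too large and a point where it is too small. Both are even. Join them by a simple path $p_0,p_1,\ldots,p_{2r}$. For $j=0,\ldots,r-1$ in turn,

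1. add the edge $\{p_{2j+1},p_{2j+2}\}$;
2. subtract the edge $\{p_{2j},p_{2j+1}\}$.

Each round carries one unit from $p_{2j}$ to $p_{2j+2}$. No value becomes negative, and none exceeds its value in the current pile by more than one. So every shift is defined at every point of the cube. The outcome is a pile closer to the desired one, and repeating the process proves the claim.

The amplifier begins by applying *lock* to two distinct edges through $\mathbf 1$. This gives $z(y)=y_1\cdots y_k$ and $u=v=0$. It then follows $\pi$, maintaining this invariant: after a prefix $\pi'$, the counters are piles with totals $U(\pi')$ and $V(\pi')$.

Suppose that the next arc is labeled $(\mathsf u,a)$. There are $2^{k-1}$ even points, and $U(\pi')\le M$. By the claim we can rearrange $u$ so that it takes only the values $0$ and $1$. Now apply the *step* for this arc. The new counter $2u+az$ is at most $4$ everywhere, and vanishes at odd points because $\mathbf 1$ is even. It is therefore a pile, with total $2U(\pi')+a$ as required. Arcs labeled $(\mathsf v,a)$ are handled in the same way.

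At the end of $\pi$ both piles have total $M$. Rearrange $u$ into $v$ and apply *unlock*. This succeeds at every $y$ and returns $y_1\cdots y_k$. ■

### 4.4 Discussion

The theorem extends to programs with any fixed number $m$ of nonrecursive clauses for the target predicate. A union of $m$ sets defined by equations of degree $12$ is defined by products of those equations, which have degree at most $12m$.

It also limits what can be proved about individual theories. Let $T$ be ZFC together with (H), and suppose that $T$ is consistent. Choose $P$ to be solvable exactly when $T$ is inconsistent, with this equivalence provable in $T$. Then $\mathcal L_{\rm DET}[K_P]$ is polynomially predictable by the algorithm of Lemma 1. But $T$ cannot prove that it is predictable by any algorithm, since by part 2 it would then prove its own consistency.

## 5 Restricted background theories

### 5.1 Binary theories are always predictable

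The arity bound in Theorem 1 cannot be lowered.

**Proposition 1** *If $K$ has arity at most two, then $\mathcal L_{\rm DET}[K]$ is polynomially predictable.*

**Proof:** A literal that introduces a variable contains at most one old variable. By induction, each variable is on $S_i$ a function of at most one argument of the example. Every literal therefore imposes a condition on at most two arguments, which is an equation of degree at most two. Apply Lemma 1. ■

### 5.2 Fixing the constants does not help

If the arity may grow, one variable predicate is enough for undecidability.

**Theorem 2** *There are a fixed finite set $D$ and a fixed theory $K_0$ over $D$ with the following property. Assuming (H), the relations $R$ over $D$ for which $\mathcal L_{\rm DET}[K_0\cup R]$ is polynomially predictable are not recursively enumerable.*

**Proof:** There is a fixed list of pairs for which the following is undecidable: given $(g_0,h_0)$, is there a possibly empty sequence of indices with $g_0g_{i_1}\cdots g_{i_r}=h_0h_{i_1}\cdots h_{i_r}$? This is obtained by applying the usual reduction to the modified correspondence problem to a universal machine [Hopcroft and Ullman, 1979]. In that reduction only the initial pair depends on the input.

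Build the control graph of the fixed list. Let $K_0$ be the theory of Section 4.1 without *lock*. Put $U_0=\mathrm{num}(g_0)$ and $V_0=\mathrm{num}(h_0)$. Let $R$ be the tagged graph of a new locking operation on $2+2U_0+2V_0$ bits, which returns
$$\Bigl(\mathit{hub},\ ab,\ U_0ab+\sum_{j=1}^{U_0}(c_j-c'_j),\ V_0ab+\sum_{j=1}^{V_0}(d_j-d'_j)\Bigr)$$
when this is a value. Walks now begin at *hub*, with $U=U_0$ and $V=V_0$.

The result of the new operation is locked in the sense of (2), and its two range conditions have degree at most $12$. So Section 4.2 applies unchanged.

For Section 4.3, take $k$ large enough that also $\binom k2\ge\max(U_0,V_0)$. Choose $U_0$ distinct points $p_j$ at distance two from $\mathbf 1$, and let $m_j$ be adjacent to both $p_j$ and $\mathbf 1$. Set $c_j=\{m_j,p_j\}$ and $c'_j=\{m_j,\mathbf 1\}$. The initial counter $u$ is then the indicator of the points $p_j$, a pile with total $U_0$. Treat $v$ in the same way, and continue as before. ■

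### 5.3 A dichotomy for two constants

The two criteria of Section 3 are exhaustive when all values are bits and subtraction is available. Let $F$ be a finite set of partial boolean functions. Let $\mathcal L_{\rm MODED}[F]$ be the language of clauses over their graphs in which new variables occur only in result positions. These clauses are determinate. An arbitrary test relation can be included as the domain of a constant function.

**Theorem 3** *Suppose that some member of $F$ returns $a-b$ on bits $a\ge b$. If there is a prime $p$ such that every member of $F$ agrees on its domain with an affine function over $\mathbb F_p$, then $\mathcal L_{\rm MODED}[F]$ is polynomially predictable. Otherwise $\mathcal L_{\rm CIRC}\trianglelefteq\mathcal L_{\rm MODED}[F]$.*

The hypothesis holds, for example, if $F$ contains exclusive or. The criterion asks whether a finite integer linear system is solvable modulo some prime, which can be decided from its Smith normal form.

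**Proof:** Suppose that $p$ exists. By induction every variable is affine over $\mathbb F_p$ on $S_i$. Each literal then imposes an equation of degree at most its arity, and Lemma 1 applies.

For the converse, call a subset of $\{0,1\}^k$ *reachable* if a program computes it from the edges and the constant $1$, succeeding everywhere. Subtraction shows that reachable sets are closed under complements, differences of nested sets, and disjoint unions. The *charge* of a set is its number of even points minus its number of odd points.

Join an even point and an odd point by a simple path. Both the path and its interior are disjoint unions of edges, so the pair of endpoints is reachable. Hence every set of charge zero is reachable.

It follows that reachability depends only on charge. Starting with a reachable set, remove a subset of charge zero, leaving points of one parity. To move one of these points from $y$ to an unoccupied $y'$ of the same parity, add $\{w,y'\}$ and remove $\{w,y\}$, where $w$ has the other parity. Such moves, followed by adding a set of charge zero, produce any set of the same charge.

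Let $J$ be the set of integers that are charges of reachable sets for all sufficiently large $k$. Complements and disjoint unions show that $J$ is a subgroup of $\mathbb Z$, say $J=m\mathbb Z$ with $m\ge0$. If $m=1$, then $\{\mathbf 1\}$ is reachable for some $k\ge 2$. This gives an amplifier, and Lemma 2 gives the reduction. It remains to show that $m\ne1$ implies the existence of $p$.

Take $f\in F$ with nonempty domain, a point $a_0$ of the domain, and integers $\lambda_a$ for its other points. We claim that
$$\sum_a\lambda_a(a-a_0)\equiv0\pmod m\quad\Longrightarrow\quad\sum_a\lambda_a\bigl(f(a)-f(a_0)\bigr)\equiv0\pmod m.\tag{3}$$
For large $k$, choose disjoint sets $Y_a$ of charge $\lambda_a$. Map $Y_a$ to $a$, and the rest of the cube to $a_0$. The charges of the coordinates of this map are the entries of the vector on the left of (3), so the coordinates are reachable. Applying $f$ gives a reachable set whose charge is the sum on the right. This proves (3).

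If $m>1$, let $p$ be a prime divisor of $m$. Applying (3) to $(m/p)\lambda$ gives the same implication modulo $p$. This says that $f$ is affine over $\mathbb F_p$ on its domain. If $m=0$, then (3) says that $f$ is affine over $\mathbb Q$. Since $F$ is finite, any prime that divides none of the denominators will do. ■

## 6 Summary and related work

### 6.1 Summary

Table 1 collects the results.

| Background theories | Theories giving predictable clauses | Result |
|---|---|---|
| arity at most two | all | Proposition 1 |
| two constants, moded, with subtraction | those affine modulo a prime | Theorem 3 |
| arity at most three | not recursively enumerable | Corollary 1 |
| a fixed theory plus one relation on its constants | not recursively enumerable | Theorem 2 |

*Table 1: Determinate clauses of unbounded depth, assuming (H)*

### 6.2 Related work

Cohen [1993; 1995] studied restrictions on the depth, indeterminacy and locality of clauses. Horváth and Turán [2001] obtained positive results by restricting the structure of the background knowledge instead. The closest classification is that of Idziak *et al.* [2010] and Chen and Valeriote [2019] for conjunctive queries over a fixed finite structure. There, every predictable case has a finite certificate. Corollary 1 shows that imposing determinacy destroys this property.

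Determinate clauses are essentially circuits with partial gates. For total gates, Dalmau [1999] classified learnability over boolean bases, and Gavaldà, Tesson and Thérien [2006] studied learning over finite monoids. Kawałek and Krzaczkowski [2026] describe the power of circuits over broad classes of finite algebras.

Other undecidability results for learning are known. Ben-David *et al.* [2019] give a problem over the continuum whose learnability is independent of set theory. Calvert [2015] and Caro [2023] consider classes presented by arbitrary programs, so that the presentation itself can simulate a machine. Here the input is a finite table of facts, the clause language is a standard one, and every concept is evaluated in polynomial time. We know of no earlier undecidability result for efficient learnability in such a setting. The result is closer in spirit to McKenzie's [1996] undecidable properties of finite algebras, where a computation is also spread over the coordinates of a direct power.

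Several ingredients are classical. The arithmetic encoding of the correspondence problem is in the style of Paterson [1970]. The charge of a set is the even–odd balance used by Rivest and Vuillemin [1976]. Integer affine dependencies among boolean tuples, as in (3), were used by Chen, Jansen and Pieterse [2020] in work on sparsification.

## 7 Conclusions

We have shown that, unless circuits are predictable, no algorithm can locate the boundary of learnability for determinate clauses. This holds for finite ground theories of arity three, even under the promise that learning is either a matter of linear algebra or as hard as learning any circuit. More learnable theories can be found, but no effective list of them is complete.

Two questions remain. We have not determined whether the *unpredictable* theories are recursively enumerable; in the families constructed here, an amplifier is a finite certificate of hardness. We also do not know whether predictability is decidable for all theories with two constants, without the subtraction assumed in Theorem 3.

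## References

(Ben-David *et al.*, 2019) S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1, 2019.

(Blumer *et al.*, 1987) A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

(Calvert, 2015) W. Calvert. PAC learning, VC dimension, and the arithmetic hierarchy. *Archive for Mathematical Logic*, 54, 2015.

(Caro, 2023) M. C. Caro. From undecidability of non-triviality and finiteness to undecidability of learnability. *International Journal of Approximate Reasoning*, 163, 2023.

(Chen *et al.*, 2020) H. Chen, B. M. P. Jansen, and A. Pieterse. Best-case and worst-case sparsifiability of Boolean CSPs. *Algorithmica*, 82, 2020.

(Chen and Valeriote, 2019) H. Chen and M. Valeriote. Learnability of solutions to conjunctive queries. *Journal of Machine Learning Research*, 20(67), 2019.

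(Cohen, 1993) W. W. Cohen. Learnability of restricted logic programs. AT&T Bell Laboratories, 1993.

(Cohen, 1995) W. W. Cohen. Pac-learning non-recursive Prolog clauses. *Artificial Intelligence*, 79, 1995.

(Dalmau, 1999) V. Dalmau. Boolean formulas are hard to learn for most gate bases. In *Algorithmic Learning Theory*, 1999.

(Džeroski *et al.*, 1992) S. Džeroski, S. Muggleton, and S. Russell. Pac-learnability of determinate logic programs. In *Workshop on Computational Learning Theory*, 1992.

(Gavaldà *et al.*, 2006) R. Gavaldà, P. Tesson, and D. Thérien. Learning expressions and programs over monoids. *Information and Computation*, 204, 2006.

(Goldreich *et al.*, 1986) O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33, 1986.

(Håstad *et al.*, 1999) J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28, 1999.

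(Helmbold *et al.*, 1992) D. Helmbold, R. Sloan, and M. Warmuth. Learning integer lattices. *SIAM Journal on Computing*, 21, 1992.

(Hopcroft and Ullman, 1979) J. Hopcroft and J. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

(Horváth and Turán, 2001) T. Horváth and G. Turán. Learning logic programs with structured background knowledge. *Artificial Intelligence*, 128, 2001.

(Idziak *et al.*, 2010) P. Idziak, P. Marković, R. McKenzie, M. Valeriote, and R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM Journal on Computing*, 39, 2010.

(Kawałek and Krzaczkowski, 2026) P. Kawałek and J. Krzaczkowski. Complexity classes arising from circuits over finite algebraic structures. arXiv:2604.21831, 2026.

(Kearns and Valiant, 1994) M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41, 1994.

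(McKenzie, 1996) R. McKenzie. The residual bound of a finite algebra is not computable. *International Journal of Algebra and Computation*, 6, 1996.

(Muggleton and Feng, 1992) S. Muggleton and C. Feng. Efficient induction of logic programs. In *Inductive Logic Programming*. Academic Press, 1992.

(Paterson, 1970) M. S. Paterson. Unsolvability in $3\times3$ matrices. *Studies in Applied Mathematics*, 49, 1970.

(Pitt and Warmuth, 1990) L. Pitt and M. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41, 1990.

(Post, 1946) E. L. Post. A variant of a recursively unsolvable problem. *Bulletin of the American Mathematical Society*, 52, 1946.

(Rivest and Vuillemin, 1976) R. Rivest and J. Vuillemin. On recognizing graph properties from adjacency matrices. *Theoretical Computer Science*, 3, 1976.
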